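# COMPUTING MAXIMAL POLYMATROIDAL NETWORK FLOWS IN STRONGLY POLYNOMIAL TIME WITH FEW CAPACITY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawler and Martel showed that a maximal flow in a polymatroidal network with $m$ arcs can be found with $O(m^5)$ calls to a subroutine which computes residual capacities. We give a randomized strongly polynomial algorithm which needs only values of the capacity functions. For arbitrary real capacities it always returns a maximal flow and a minimum cut. Its expected number of evaluations is $O(D\log m)$, where $D$ is the sum of the squares of the node degrees. The same expected number suffices for an integral maximal flow when the capacities are integers. Given integer arc costs of absolute value at most $C$, a maximal flow of least cost takes $O(D\log(mC))$ expected evaluations and time polynomial in $m$ and $\log C$. A deterministic variant finds a maximal flow with $O(mk^2\log m)$ calls to the subroutine of Lawler and Martel, where $k$ is the largest degree. The gain is in the number of oracle calls. The remaining arithmetic is polynomial, but of high degree.

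Keywords: polymatroid, flow network, submodular function, strongly polynomial algorithm, oracle complexity, inscribed ellipsoid.

## 1. Introduction

In a polymatroidal network, the arcs $A_i$ leaving node $i$ and the arcs $B_i$ entering it are constrained by polymatroid rank functions $\alpha_i$ and $\beta_i$. Lawler and Martel [12] proved that $m^3$ augmentations yield a maximal flow. They deduced a running time of $O(m^5d)$, where $d$ is the time needed for the *δ problem*: given a feasible vector of one polymatroid, find how far a specified coordinate can be raised. The push-relabel method of Fujishige and Zhang [7] lowers the number of such computations to $O(m^3)$.

The δ problem is itself a submodular minimization, so recent work counts evaluations of the functions instead. Two results are closest to ours. Ene and Nguyen [4] minimize a submodular function on $n$ elements in strongly polynomial time with $O(n^2\log n)$ evaluations. This gives a minimum cut with $O(m^2\log m)$ evaluations of the cut function of the whole network. Dong, Jiang, Lee, Padmanabhan and Ye [2] consider a sum of $n$ submodular functions of $k$ elements each, with values in $[-1,1]$. They minimize it to within $\epsilon$ with $O(nk^2\log(nk/\epsilon))$ evaluations of individual summands. The first bound takes no advantage of the network structure, and the second depends on the precision of the data.

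We remove both restrictions, and we compute the flow as well as the cut. Let

$$D=\sum_i\big(|A_i|^2+|B_i|^2\big).$$

Our algorithm is randomized, exact and strongly polynomial, and it makes $O(D\log m)$ evaluations of individual capacity functions in expectation. If no degree exceeds $k$, this is $O(mk\log m)$. Apart from the argument of the logarithm, it is what the method of [4] would spend on solving one δ problem for each capacity function.

The algorithm works through decreasing scales. At each scale it keeps an inner and an outer approximation of every polymatroid. An inner approximation is expensive to improve, but the improvements at all scales together can be charged to one volume. The outer approximations must be rebuilt at every scale, but sampling improves them at a constant expected cost per step.

Sections 2 and 3 collect preliminaries and restate the problem in terms of circulations. Sections 4 through 6 describe the approximate solutions we maintain and the passage from one scale to the next. The algorithm is presented in Sections 7 and 8 and analyzed in Sections 9 through 11. Section 12 gives the theorems on network flows, and Section 13 records the origins of the ideas used.

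## 2. Some Submodular and Geometric Preliminaries

We write $x(X)=\sum_{u\in X}x(u)$ and denote incidence vectors by $\chi$. Let $\varphi$ be submodular on the subsets of $E$, with $\varphi(\emptyset)=\varphi(E)=0$. A *base* is a vector $x$ with $x(E)=0$ and $x(X)\le\varphi(X)$ for all $X$. A set is *tight* if equality holds. We use two standard facts [3,6,16].

(2.1) Unions and intersections of tight sets are tight. Given $\emptyset=L_0\subset\dots\subset L_p=E$, the bases for which every $L_i$ is tight are exactly the bases of the submodular function

$$\varphi^L(X)=\sum_i\big[\varphi(L_{i-1}\cup(X\cap L_i))-\varphi(L_{i-1})\big].$$

(2.2) Let $\varphi_j$ be functions of this kind on sets $V_j\subseteq V$, with $\sum_j\varphi_j(S\cap V_j)\ge0$ for all $S\subseteq V$. Then there are bases $x_j$ which, extended by zeros, sum to $0$. They can be chosen integral if the $\varphi_j$ are integer-valued.

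Let $\to$ be a preorder on $E$, that is, a reflexive and transitive relation. A set $X$ is *closed* if $u\in X$ and $u\to w$ imply $w\in X$. Let $R(u)$ be the smallest closed set containing $u$, and let $Q(u)$ be the largest closed set avoiding $u$. The *class* of $u$ is $[u]=R(u)-Q(u)$. We fix a representative in each class.

By a *chain* we mean a maximal chain $\emptyset=X_0\subset\dots\subset X_p=E$ of closed sets. Its consecutive differences are the classes. Its *chain vector* $g$ equals $\varphi(X_i)-\varphi(X_{i-1})$ at the representative of $X_i-X_{i-1}$, and is zero at nonrepresentatives.

A vector $y$ is *monotone* if $u\to w$ implies $y(u)\le y(w)$. Equivalently, its upper level sets are closed. For a nonnegative monotone $y$ there is therefore a chain with

$$y=\sum_{i\ge1}\ell_i\chi_{X_i},\qquad \ell_i\ge0,\qquad \sum_i\ell_i=\max_u y(u).\tag{2.3}$$

Let $b(u)=\varphi(R(u))-\varphi(R(u)-[u])$ at representatives, and let $b(u)=0$ elsewhere. The *spread* of an element $u$, or of its class, is

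$$\nu(u)=\varphi(R(u))-\varphi(R(u)-[u])-\varphi(Q(u)\cup[u])+\varphi(Q(u)).$$

It does not change when a modular function is subtracted from $\varphi$. For nonnegative numbers $\psi_{uw}$ indexed by the pairs $u\to w$, put $\partial\psi=\sum\psi_{uw}(\chi_u-\chi_w)$.

**Lemma 2.1.** *Let $g$ be the vector of a chain $(X_i)$, and let $\tau=\varphi-g$.*

(i) *$\tau$ is nonnegative on closed sets and zero on the chain.*

(ii) *$b(u)-\nu(u)\le g(u)\le b(u)$ for each representative $u$.*

(iii) *Every base has the form $p+\partial\psi$, where $p$ is a convex combination of chain vectors.*

(iv) *If $R\subseteq X$ are closed and $X$ is disjoint from $X_i-X_{i-1}$, then $\tau(X)\ge\tau(R\cup X_{i-1})-\tau(R\cup X_i)$.*

*Proof:* If the class $X_i-X_{i-1}$ lies in $X$, its entry in $g$ is at most $\varphi(X\cap X_i)-\varphi(X\cap X_{i-1})$. Summing gives (i). Part (ii) follows from submodularity, since $R(u)-[u]\subseteq X_{i-1}\subseteq Q(u)$ when $[u]=X_i-X_{i-1}$.

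If (iii) failed for a base $z$, a separating hyperplane would give a monotone $y$ with $y\cdot z>y\cdot g$ for all chain vectors $g$. Adding a constant makes $y$ nonnegative. But the chain in (2.3) has $y\cdot g=\sum\ell_i\varphi(X_i)\ge y\cdot z$.

For (iv), part (i) and submodularity give

$$\tau(X)\ge\tau(X\cup X_{i-1})\ge\tau(X\cup X_{i-1})-\tau(X\cup X_i)\ge\tau(R\cup X_{i-1})-\tau(R\cup X_i).\qquad\square$$

Let $\mathbb B$ be the Euclidean unit ball. For a point $o$ of a polytope $K\subseteq\mathbb R^n$, define

$$\omega(K,o)=\max\{\log|\det F| : o+F\mathbb B\subseteq K\}.$$

Logarithms are natural, and the value $-\infty$ is allowed. We may take $F$ to be positive semidefinite, so $\omega$ is concave in $o$. It is nondecreasing in $K$. Shrinking an ellipsoid toward a point $o'\in K$ shows that

$$\omega(K,(1-\zeta)o+\zeta o')\ge\omega(K,o)-2n\zeta\qquad(0\le\zeta\le\tfrac12).\tag{2.4}$$

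The next lemma is a form of the argument behind the method of inscribed ellipsoids [17].

**Lemma 2.2.** *Let $o$ be interior to $K$, and let $o'+F'\mathbb B\subseteq K$ with $F'$ nonsingular. If $o\notin o'+\frac14F'\mathbb B$, then*

$$\omega\big(K,\tfrac12(o+o')\big)\ge\tfrac12\big(\omega(K,o)+\log|\det F'|\big)+\tfrac1{600}.$$

*Proof:* After an affine change of coordinates, $o'=-o$, $F'=I$, and the optimal matrix $F$ at $o$ is diagonal with positive entries $f_i$. Then $\|o\|>1/8$.

The ellipsoid $\frac12(F+I)\mathbb B$ lies in $K$. Its log determinant exceeds $\frac12\log\det F$ by $\sum\log\big((1+f_i)/(2\sqrt{f_i})\big)$. This is at least $\log(5/4)$ if some $f_i\ge4$.

Suppose all $f_i<4$. The maximum $H$ of a linear function $a$ on $K$ satisfies $H-a\cdot o\ge\|Fa\|$ and $H+a\cdot o\ge\|a\|$. Multiplying gives $H^2\ge a^T(F+oo^T)a$. Hence $K$ contains $(F+oo^T)^{1/2}\mathbb B$, for which the excess is $\frac12\log(1+o^TF^{-1}o)\ge\frac12\log(257/256)>1/600$. □

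## 3. Networks and Circulations

We shall solve the following problem. A finite set $V$ is covered by sets $V_j$ of sizes $k_j\ge2$. *Term* $j$ consists of a submodular function $\varphi_j$ on the subsets of $V_j$, with $\varphi_j(\emptyset)=\varphi_j(V_j)=0$, and an integer *profit* vector $c_j$ on $V_j$. All profits are at most $C\ge1$ in absolute value.

A *circulation* is a family $x=(x_j)$ of vectors with $x_j(V_j)=0$ and $\sum_jx_j=0$. It is *feasible* if each $x_j$ is a base of $\varphi_j$. We assume that a feasible circulation exists, and we seek one which maximizes $c\cdot x=\sum_jc_j\cdot x_j$.

To represent a network, let $V$ consist of the nodes and two elements $e',e''$ for each arc $e$. There are three kinds of terms.

(a) If $A_i\ne\emptyset$, there is a term on $\{i\}\cup\{e':e\in A_i\}$. Its function is $\alpha_i(\{e\in A_i:e'\notin X\})$ if $i\in X$, and $0$ otherwise.

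(b) If $B_i\ne\emptyset$, there is a term on $\{i\}\cup\{e'':e\in B_i\}$. Its function is $\beta_i(\{e\in B_i:e''\in X\})$ if $i\notin X$, and $0$ otherwise.

(c) A *link* from $u$ to $w$ is a term on $\{u,w\}$ whose bases are the vectors $f(\chi_u-\chi_w)$, with $f$ between specified bounds. Thus $\varphi(\{u\})$ is the upper bound and $-\varphi(\{w\})$ is the lower bound. There is a link from each $e'$ to $e''$, and a *return link* from the sink $t$ to the source $s$.

The functions in (a) and (b) are submodular because rank functions are monotone and submodular. The bases in (a) have $x(e')=-f(e)$, where $f\ge0$ is feasible for $\alpha_i$. Those in (b) have $x(e'')=f(e)$, where $f\ge0$ is feasible for $\beta_i$. Give all links the bounds $\pm\big(1+\sum_i\sum_{e\in A_i}\alpha_i(\{e\})\big)$, which are never attained. Feasible circulations then correspond to feasible flows, and the return link carries the value of the flow.

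We return to the general problem. Let $M=\sum k_j$. We allow an evaluation of $\varphi_j$ to have an integer *price* $q_j$, with $1\le q_j\le M$, and we put

$$W=\sum_jq_jk_j^2,\qquad N=100+6C\sum_jq_jk_j.$$

Thus $M\le N/6$ and $W\le N^2/36$. Let $v(x)=c\cdot x/N$, and let $v^*$ be its optimal value. A family $y=(y_j)$ is *consistent* if $y\cdot x=v(x)$ for all circulations $x$. The consistent families form an affine space.

**Lemma 3.1.** *There is a consistent $y^*$ with entries in $[1,2]$, any two of which are equal or differ by at least $1/N$, such that every circulation $x$ satisfies*

$$v^*-v(x)=\sum_j\sum_L\ell_{jL}\big(\varphi_j(L)-x_j(L)\big).\tag{3.1}$$

*Here $L$ ranges over the proper nonempty upper level sets of $y_j^*$, each $\ell_{jL}\ge1/N$, and $\sum_L\ell_{jL}\le1$.*

*Proof:* Let $x^*$ be optimal. For each $j$ and $u,w\in V_j$, draw an arc from $u$ to $w$ if every tight set of $x_j^*$ containing $u$ contains $w$. Give it the *gain* $c_j(u)-c_j(w)$. Adding a small multiple of $\chi_u-\chi_w$ to $x_j^*$ for every arc of a cycle preserves feasibility. Hence no cycle has positive gain.

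Let $\pi(w)\in[0,2CM]$ be the largest gain of a path ending at $w$, and put $y_j^*(u)=3/2+(c_j(u)+\pi(u))/N$. This family is consistent and does not decrease along arcs. So if $u\in L$ and $w\notin L$, some tight set contains $u$ but not $w$. By (2.1), $L$ is tight. Expanding $y^*\cdot(x^*-x)$ over the level sets gives (3.1). □

We fix $y^*$ for the analysis. The algorithm does not know it.

## 4. States and the Proximity Lemma

Put

$$\theta=N^{-9},\qquad\rho=N^{-11},\qquad\varepsilon=N^{-15},\qquad\eta=N^{-30}.$$

Suppose each $V_j$ carries a preorder $\to_j$. We regard the pairs $u\to_jw$, for all $j$ together, as arcs of a digraph on $V$, with gains $c_j(u)-c_j(w)$.

A *state* consists of such preorders, a circulation $x$, and a *scale* $\Delta\ge0$. Writing $\sigma_j=\varphi_j-x_j$ for the *slack* function, we require the following.

(4.1) $v(x)\ge v^*-\varepsilon\Delta$.

(4.2) $-\varepsilon\Delta\le\sigma_j(X)\le\Delta$ if $X$ is closed.

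(4.3) $\sigma_j(X)>\theta\Delta$ if $X$ is not closed.

(4.4) If $\Delta>0$ and $u\to_jw$ lies on a cycle of zero gain, then $w\to_ju$.

In a state of scale zero, $x$ is optimal and the closed sets are exactly the tight sets. With each state we store the four values of $\varphi_j$ which define each spread.

When discussing a state of positive scale, we choose units so that $\Delta=1$. Chain vectors and the vectors $b_j$ are then formed from $\sigma_j$, so their entries are at most $2$ in absolute value. Let $\gamma=v^*-v(x)$, and let $Z$ be the set of circulations $z$ with $\|z\|_\infty\le\rho$.

**Lemma 4.1.** (Proximity Lemma) *Conditions (4.1)–(4.3) imply that $\gamma\ge-N\varepsilon$, that each $y_j^*$ is monotone, and that $x+z^*$ is feasible and optimal for some $z^*\in Z$.*

*Proof:* All slacks are at least $-\varepsilon$, and $\gamma\le\varepsilon$. Hence (3.1) gives $\gamma\ge-N\varepsilon$. It also gives $\sigma_j(L)\le N^2\varepsilon<\theta$ for every level set $L$ of $y_j^*$, so these sets are closed.

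Form $\sigma_j^L$ from the level sets as in (2.1). Then $\sigma_j^L\ge-k_j(1+N^2)\varepsilon\ge-N^{-12}$. Define

$$\tau_j(X)=\min_{X'\subseteq V_j}\big(\sigma_j^L(X')+\rho\,|X\triangle X'|\big).$$

The expression minimized is jointly submodular in $(X,X')$, so $\tau_j$ is submodular. It vanishes at $\emptyset$ and at $V_j$.

We claim that $\sum_j\tau_j(S\cap V_j)\ge0$ for all $S$. If every minimum is attained at $X'=X$, this holds because $x_j^*-x_j$ is a base of $\sigma_j^L$ and these bases sum to zero. Otherwise the sum is at least $\rho-N\cdot N^{-12}=0$.

By (2.2), there is a circulation $z^*$ made of bases of the $\tau_j$. It lies in $Z$, because $\tau_j(\{u\})$ and $\tau_j(V_j-\{u\})$ are at most $\rho$. Since $\tau_j\le\sigma_j^L$, the circulation $x+z^*$ is feasible with all level sets tight. It is optimal by (3.1). □

A class is *active* if its spread exceeds $\eta$. Let $a_j$ be the number of active classes in term $j$. The *rounded vector* $\tilde g$ of a chain is obtained from its chain vector $g$ in two steps. First replace the entries of inactive classes by those of $b_j$. Then round all entries down to multiples of $\eta$. Computing $\tilde g$ takes at most $2a_j$ evaluations, and Lemma 2.1(ii) gives $\|\tilde g-g\|_\infty\le\eta$.

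Rounded vectors of term $j$ differ only at the active representatives. Letting those coordinates range over $[-3,3]$, with the others fixed, gives an $a_j$-dimensional cube $I_j$. Next put

$$Y_j=\{y\in[0,3]^{V_j}: y(u)\le y(w)+\eta\text{ whenever }u\to_jw\},\qquad Y=\prod_jY_j.$$

For $y\in Y_j$, let $\bar y(w)=\max\{y(u):u\to_jw\}$. This vector is monotone, has entries in $[0,3]$, and satisfies $\|\bar y-y\|_\infty\le\eta$. Finally, define

$$\Gamma(y)=\max_{z\in Z}\big(v(z)-y\cdot z\big),\qquad U(p)=\min_{y\in Y}\big(\Gamma(y)+p\cdot y\big).$$

The function $\Gamma$ is convex and vanishes on consistent families. The function $U$ is concave, and $|U(p)-U(p')|\le3\|p-p'\|_1$. Both are computed by linear programming, without evaluations.

**Lemma 4.2.** *There is a point $\hat p\in\prod I_j$ with $U(\hat p)\ge\gamma-N\eta$, such that every $p\in I_j$ within distance $\eta$ of $\hat p_j$ satisfies $p(X)\le\sigma_j(X)+N\eta$ for all closed $X$. The active coordinates of $\hat p$ lie in $[-2,2]$.*

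*Proof:* Write $z_j^*=p_j^*+\partial\psi_j$ by Lemma 2.1(iii). For $y\in Y$ we have $(p^*-z^*)\cdot\bar y\ge0$, and therefore

$$\Gamma(y)+p^*\cdot y\ge\gamma+(p^*-z^*)\cdot y\ge\gamma-3M\eta.$$

Let $\hat p$ have the same active coordinates as $p^*$. Then $\|\hat p-p^*\|_\infty\le\eta$, so $U(\hat p)\ge\gamma-6M\eta$. The assertion about closed sets follows from $p_j^*(X)\le\sigma_j(X)$. □

## 5. Improvements

Consider a state of scale $1$. An *improvement at scale* $\Delta'\le N^{-5}$ is a circulation $z\in Z$ with $v(z)\ge\gamma-\varepsilon\Delta'$, together with a representation

$$z_j=\sum_g\lambda_g\tilde g+\partial\psi_j-\xi_j\tag{5.1}$$

for each $j$. Here the sum is a convex combination. Each $\tilde g$ is a known vector associated with a known chain, whose chain vector $g$ satisfies $\|\tilde g-g\|_1\le\varepsilon\Delta'/2$. We also require $\|\xi_j\|_1\le\varepsilon\Delta'/2$. By Carathéodory's theorem, we can arrange that at most $k_j+1\le N$ of the coefficients $\lambda,\psi$ in (5.1) are nonzero.

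We obtain improvements in two ways.

**Lemma 5.1.** *Suppose no class is active, and let $\nu$ be the largest spread. An improvement at scale $N^{17}\nu$ can be found without evaluations.*

*Proof:* Maximize $v(z)$ subject to $z\in Z$ and

$$z_j=b_j+\partial\psi_j-\xi_j,\qquad\psi_j\ge0,\qquad0\le\xi_j(u)\le\nu.$$

By Lemma 2.1(ii) and (iii), $z^*$ is a solution of these constraints. Hence the maximum is at least $\gamma$. Use $b_j$ as the only vector $\tilde g$, with any chain. Both errors are at most $k_j\nu\le\varepsilon N^{17}\nu/2$, and $N^{17}\nu\le N^{-13}$. □

**Lemma 5.2.** *Suppose each $p_j$ is a given convex combination of rounded vectors, and $U(p)\ge\gamma-2N^{-21}$. An improvement at scale $N^{-5}$ can be found without evaluations.*

*Proof:* Linear programming duality gives $z\in Z$ and $\psi\ge0$ such that, with $\xi=p+\partial\psi-z$,

$$U(p)=v(z)-\eta\sum\psi_{uw}+\min_{0\le y\le3}\xi\cdot y.$$

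Taking $y=0$ shows that $v(z)\ge U(p)$. Now take $y=y^*-\operatorname{sign}(\xi)$. Since $z\cdot y^*=v(z)$ and $\partial\psi\cdot y^*\le0$, we obtain $U(p)\le p\cdot y^*-\|\xi\|_1$.

By Lemma 2.1(i) and (3.1), $p\cdot y^*\le\gamma+2M\eta$. Thus $\|\xi\|_1\le3N^{-21}\le\varepsilon N^{-5}/2$. The rounding errors are at most $k_j\eta$, which is smaller still. □

## 6. The Refinement Lemma

**Lemma 6.1.** (Refinement Lemma) *Given a state of scale $\Delta$ and an improvement at scale $\Delta'$ from Section 5, we can compute a state of scale $\Delta'$. Its preorders contain the old ones, and no coordinate of $x$ changes by more than $\Delta/2$. The computation uses $O(\log k_j)$ evaluations of $\varphi_j$ for each pair added to $\to_j$.*

*Proof:* Replace $x$ by $x+z$, and denote the new slacks by $\sigma'$. Condition (4.1) holds. A set which was not closed has slack greater than $(\theta-N\rho)\Delta\ge\theta\Delta/2$. We omit the index $j$ where possible.

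If $\Delta'=0$, all spreads are zero and every chain vector equals $b$. Then $\sigma'(X)=-\partial\psi(X)$ on closed sets. Add $w\to u$ whenever $\psi_{uw}>0$, and take the transitive closure. The closed sets are now exactly the tight sets, as required.

Otherwise, change units so that $\Delta'=1$. Sets which were not closed have slack at least $N^{-5}$. For a set $X$ closed in the old preorder, (5.1) gives

$$\sigma'(X)=\sum_g\lambda_g(\sigma-\tilde g)(X)+\sum_{u\notin X,\ w\in X}\psi_{uw}+\xi(X).\tag{6.1}$$

If each $\tilde g$ is replaced by $g$, all summands in the two sums become nonnegative. Thus $\sigma'(X)\ge-\varepsilon$, and $\sigma'(X)+\varepsilon$ is at least any one of these corrected summands.

*Establishing (4.2).* Suppose that $\sigma'(R)>N^{-2}$ for some set $R=R(u)$ of the current preorder. In (6.1) for $R$, some summand of the two sums is at least $N^{-3}/2$. There are two cases.

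(i) The summand is $\psi_{u'w}$, with $u'\notin R$ and $w\in R$. Add $u\to u'$. Any set which ceases to be closed contains $w$ but not $u'$. Its slack is therefore at least $\psi_{u'w}-\varepsilon\ge N^{-5}$.

(ii) The summand belongs to a chain $(X_i)$. The numbers $\lambda_g(\sigma-\tilde g)(R\cup X_i)$ fall from at least $N^{-3}/2$ to at most $\varepsilon/2$ in at most $N/6$ steps. Bisect, always keeping the part with the larger average fall. With $O(\log k_j)$ evaluations we find a step $i$ whose fall is at least $2N^{-4}$. The class $X_i-X_{i-1}$ must be disjoint from $R$. Add $u\to w$ for an element $w$ of this class. Any set which ceases to be closed contains $R$ and avoids the class. By Lemma 2.1(iv), its slack is at least $2N^{-4}-2\varepsilon\ge N^{-5}$.

Take the transitive closure and repeat. Each repetition adds a new pair, so eventually $\sigma'(R(u))\le N^{-2}$ for all $u$. Every closed set is a union of at most $k_j$ sets $R(u)$. By submodularity its slack is at most $k_j(N^{-2}+\varepsilon)\le1$. Now (4.1)–(4.3) hold, so $y^*$ is monotone.

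*Establishing (4.4).* Call a pair $u\to_jw$ *level* if $y_j^*(u)=y_j^*(w)$. Since $y^*$ is consistent and monotone, no cycle has positive gain. The cycles of zero gain are exactly the cycles of level pairs. They can be found by longest path computations, without knowledge of $y^*$.

For each pair lying on such a cycle, choose a simple one through it. For every arc $u\to_jw$ of the chosen cycle, add $2\theta(\chi_u-\chi_w)$ to $x_j$. Then add the reverses of all these pairs, and take transitive closures.

The result is a circulation of the same value. No slack changes by more than $2\theta N^3=2N^{-6}$, so the sets which were not closed retain slack greater than $\theta$. On a set which was closed, each addition can only increase the slack. If the set ceases to be closed, its slack becomes at least $2\theta-\varepsilon>\theta$. If it remains closed, its slack is unchanged.

Reachability by level pairs has not changed. A new level pair within a strong component of the level digraph is a composite of level pairs within that component. All of these have been made symmetric, so (4.4) holds.

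The total change in any coordinate is at most $\rho\Delta+2N^{-6}\Delta'\le\Delta/2$. Finally, a new pair $u\to w$ affects only $R(u)$ and $Q(w)$. Hence the stored values can be maintained with $O(1)$ evaluations per pair. □

## 7. Inner and Outer Approximations

Fix a state of scale $1$ with an active class. To reach the hypothesis of Lemma 5.2, we keep for each term a nonempty set $G_j$ of rounded vectors and a polytope $O_j\subseteq I_j$. Define

$$U^+=\max\{U(p):p_j\in O_j\},\qquad U^-=\max\{U(p):p_j\in\operatorname{conv}G_j\}.$$

By the minimax theorem,

$$U^-=\min_{y\in Y}\Big(\Gamma(y)+\sum_j\max_{g\in G_j}g\cdot y_j\Big).\tag{7.1}$$

Introduce a *height* $h_j$ for each term, and put

$$r_j=h_j-\max_{g\in G_j}g\cdot y_j,\qquad H_j=\{(y_j,h_j):y_j\in Y_j,\ r_j\ge0,\ h_j\le2N\}.$$

Note that $|g\cdot y_j|\le9k_j\le3N/2$. Let $\mu=N^{-4}$. A triple $(p,y,h)$ is *admissible* if it satisfies the following conditions.

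(7.2) $p_j\in O_j$ and $(y_j,h_j)\in H_j$ for all $j$.

(7.3) $y=(1-\mu)y'+\mu y''$ for some consistent $y'$ and some $y''\in Y$.

(7.4) $\Gamma(y)+\sum_jh_j-U(p)\le-N^{-26}$.

The admissible triples form a polytope. On it we consider the concave function

$$\Phi=\sum_jq_j\Big[\omega(O_j,p_j)+a_j\,\omega\big(H_j,(y_j,h_j)\big)+a_j\log r_j+(k_j-a_j)\,\omega(Y_j,y_j)\Big].$$

The first summand is measured in the $a_j$ active coordinates and is omitted if $a_j=0$. Summands with coefficient zero are also omitted. Let $\Phi^*$ be the supremum of $\Phi$ over the admissible triples.

The *volume* of a family of preorders for which $y^*$ is monotone is

$$\Psi=\max\Big\{\sum_jq_jk_j\,\omega(Y_j,y_j):y\in Y\text{ consistent}\Big\}.$$

It does not depend on the circulation or the scale. Each $Y_j$ lies in a cube of side $3$ and contains the ball of radius $\eta/2$ about $y_j^*$. Hence

$$W\log(\eta/2)\le\Psi\le W\log3.\tag{7.5}$$

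## 8. Circulation Algorithm

Given a point $p_j$, call a closed set $X$ *overloaded* if $p_j(X)>\sigma_j(X)+3N\eta$. To make an *outer cut* with $X$ is to intersect $O_j$ with the halfspace $\{p:p(X)\le\eta\lfloor p_j(X)/\eta\rfloor\}$.

**Step 0.** (Initialize) Let $x=0$, and let every preorder be the identity relation. Set

$$\Delta=N^{15}\Big(1+\sum_j\sum_{u\in V_j}\big(|\varphi_j(\{u\})|+|\varphi_j(V_j-\{u\})|\big)\Big).$$

**Step 1.** (Begin a stage) If $\Delta=0$, stop. Otherwise take $\Delta$ as the unit. If no class is active, apply Lemma 5.1 and go to Step 6. If some class is active, then for each $j$ set $O_j=I_j$ and let $G_j$ consist of one rounded vector.

**Step 2.** (Compare the approximations) If $U^+-U^-\le N^{-21}$, apply Lemma 5.2 to a point attaining $U^-$, and go to Step 6.

**Step 3.** (Select a term) Find an admissible triple with $\Phi\ge\Phi^*-1/600$. Choose $j$ with $p_j\cdot y_j\ge h_j+N^{-27}$. Let $g\in G_j$ maximize $g\cdot y_j$. Write $\bar y_j=\sum\ell_i\chi_{X_i}$ as in (2.3), and give $X_i$ the *mass* $\ell_i\max\{0,(p_j-g)(X_i)\}$.

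**Step 4.** (Sample the chain) Choose $T$ uniformly from $\{1,\dots,a_j\}$. Up to $T$ times, independently draw a set $X_i$ with probability proportional to its mass, and evaluate it. As soon as an overloaded set is drawn, make an outer cut with it and return to Step 2.

**Step 5.** (Evaluate the chain) Compute the rounded vector $g'$ of the chain. If $(g'-g)\cdot y_j\ge r_j/2$, add $g'$ to $G_j$. We call this an *inner cut*. Otherwise make an outer cut with a set $X_i$ maximizing $(p_j-g')(X_i)$. Return to Step 2.

**Step 6.** (Refine) Compute the next state by Lemma 6.1, and return to Step 1.

Step 0 produces a state. Indeed, every marginal value of $\varphi_j$ at $u$, and the coordinate $u$ of every base, lies between $-\varphi_j(V_j-\{u\})$ and $\varphi_j(\{u\})$. Hence $|v^*|$ and all $|\varphi_j(X)|$ are at most $\varepsilon\Delta$.

One execution of Steps 3 through 5, possibly ending in Step 4, is a *round*. Its *credit* is $q_j$ for an outer cut and $q_ja_j$ for an inner cut.

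We shall see in Section 10 that $\Phi^*$ is finite whenever Step 3 is reached. The index $j$ exists because (7.4) and $U(p)\le\Gamma(y)+p\cdot y$ give $\sum_j(p_j\cdot y_j-h_j)\ge N^{-26}$. Moreover $a_j\ge1$, since otherwise $p_j\in G_j$ and so $h_j\ge p_j\cdot y_j$.

## 9. The Sampling Lemma

**Lemma 9.1.** *The total mass in Step 3 is positive. If overloaded sets carry at most one quarter of it, then Step 5, if reached, makes an inner cut.*

*Proof:* Let $\Pi$ be the total mass. Replacing $y_j$ by $\bar y_j$ changes its product with $p_j-g$, or with $g'-g$, by at most $6k_j\eta\le N\eta$. Thus

$$\Pi\ge(p_j-g)\cdot\bar y_j\ge r_j+N^{-27}-N\eta>0.$$

We have $|g'(X_i)-\sigma_j(X_i)|\le k_j\eta$ and $g(X_i)\le\sigma_j(X_i)+k_j\eta$. Consequently $(g'-g)(X_i)\ge-N\eta$ for every $i$. If $X_i$ is not overloaded, then also

$$(g'-g)(X_i)\ge\max\{0,(p_j-g)(X_i)\}-4N\eta.$$

Multiplying by $\ell_i$ and summing gives $(g'-g)\cdot\bar y_j\ge\frac34\Pi-12N\eta$. Hence

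$$(g'-g)\cdot y_j\ge\tfrac34(r_j+N^{-27})-14N\eta\ge r_j/2.\qquad\square$$

**Corollary 9.2.** *The polytope $O_j$ always contains the ball of radius $\eta$ about $\hat p_j$. After an outer cut, the selected point $p_j$ is not interior to $O_j$. The use of Lemma 5.2 in Step 2 is justified.*

*Proof:* If Step 5 makes an outer cut, some set of the chain is overloaded. The chosen set $X$ therefore has $p_j(X)>\sigma_j(X)+3N\eta-2k_j\eta$. So in either step, the right-hand side of the new inequality exceeds $\sigma_j(X)+N\eta$. Lemma 4.2 gives the first assertion.

The new inequality holds strictly at $\hat p_j$ but not at $p_j$, which gives the second. Finally, $U^+\ge\gamma-N\eta$, so $U^-\ge\gamma-2N^{-21}$ when the test in Step 2 succeeds. □

**Lemma 9.3.** (Sampling Lemma) *Conditional on the preceding computation, the expected price of the evaluations in a round is at most ten times its expected credit.*

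*Proof:* Let $P$ be the fraction of the mass on overloaded sets, and let $S=\sum_{i=1}^{a_j}(1-P)^i$. Step 4 makes at most $1+S$ evaluations in expectation. Step 5 is reached with probability $S/a_j$ and makes at most $2a_j$ evaluations. The expected price is thus at most $q_j(1+3S)$.

If $P>1/4$, then $S\le3$, while the credit is at least $q_j$. If $P\le1/4$, Lemma 9.1 shows that the expected credit is at least $q_j\max\{1,S\}$. □

## 10. Bounding the Credit of a Stage

**Lemma 10.1.** *A round decreases $\Phi^*$ by at least $1/600$ times its credit.*

*Proof:* Let $J$ be the triple selected in Step 3. Let $J'$ be any triple admissible after the cut for which the new function $\Phi'$ is finite. The midpoint of $J$ and $J'$ was admissible before the cut. Each summand of $\Phi$ at the midpoint is at least the average of its old value at $J$ and its new value at $J'$. We show that one summand, with its coefficient, exceeds this average by at least the credit divided by $600$.

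For an outer cut, apply Lemma 2.2 to the old $O_j$, using the largest ellipsoid about $p_j'$ in the new $O_j$. The hypothesis holds by Corollary 9.2.

For an inner cut, let $o=(y_j,h_j)$ and $o'=(y_j',h_j')$. Let $o'+F'\mathbb B$ be the largest ellipsoid about $o'$ in the new $H_j$. If $o\notin o'+\frac14F'\mathbb B$, apply Lemma 2.2 to the old $H_j$. Otherwise, observe that the function $h-g'\cdot y$ is nonnegative on this ellipsoid. Its value at $o$ is therefore at least $3/4$ of its value at $o'$. So the new value $r_j'$ at $J'$ satisfies

$$r_j'\le h_j'-g'\cdot y_j'\le\tfrac43(h_j-g'\cdot y_j)\le\tfrac23r_j.$$

The old value at the midpoint is at least $(r_j+r_j')/2$. Its logarithm exceeds the average of $\log r_j$ and $\log r_j'$ by at least $\log(5/\sqrt{24})>1/600$.

In every case, writing $\kappa\ge1$ for the credit, we have

$$\Phi^*\ge\tfrac12\big(\Phi^*-\tfrac1{600}+\Phi'(J')\big)+\tfrac{\kappa}{600}.$$

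It follows that $\Phi'(J')\le\Phi^*-\kappa/600$. □

Put $a=\sum_jq_ja_j$, and let $\Psi$ be the volume of the current preorders.

**Lemma 10.2.** $\Phi^*\le\Psi+1+a\log(24N^2)$.

*Proof:* We have $\omega(O_j,p_j)\le a_j\log3$ and $r_j\le4N$. The determinant of an ellipsoid in $H_j$ is that of its projection into $Y_j$, multiplied by half the length of its central vertical chord. This half length is at most $2N$. Hence

$$\Phi\le\sum_jq_jk_j\,\omega(Y_j,y_j)+a\log(24N^2).$$

It remains to replace $y$ by a consistent family.

Let $\pi(u)$ be the number of elements from which $u$ can be reached by level pairs. Put $y_j^\circ(u)=y_j^*(u)+\pi(u)/(2N^2)$. This family is consistent and has entries in $[1,5/2]$. If $u\to_jw$ and $w\to_ju$, then $y_j^\circ(u)=y_j^\circ(w)$. If only $u\to_jw$, then

$$y_j^\circ(w)-y_j^\circ(u)\ge1/(2N^2).$$

For level pairs this follows from (4.4), and for other pairs from Lemma 3.1.

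Take $y''$ from (7.3), and let $\kappa=1/(10N^2)$. The properties just listed show that $y^r=y^\circ-\kappa(y''-y^\circ)$ belongs to $Y$. Set $\zeta=\mu/(\mu+\kappa)\le10N^{-2}$. In $(1-\zeta)y+\zeta y^r$ the multiples of $y''$ cancel. This point of $Y$ is thus an affine combination of $y'$ and $y^\circ$, and so it is consistent. By (2.4),

$$\Psi\ge\sum_jq_jk_j\,\omega(Y_j,y_j)-2W\zeta,$$

and $2W\zeta\le1$. □

A *target* for the stage consists of a circulation $x+z^+$ and preorders containing the current ones, subject to the following conditions:

- $\|z^+\|_\infty\le1$ and $v(z^+)\le\gamma+N\eta$.
- The family $y^*$ is monotone in the larger preorders.
- Every set closed in the larger preorders has slack at most $\eta$ under $x+z^+$.

**Lemma 10.3.** *Let $\Psi^+$ be the volume of a target. Whenever $U^+-U^->N^{-21}$,*

$$\Phi^*\ge\Psi^+-1-3a\log(1/\eta).$$

*Proof:* Let $Y_j^+\subseteq Y_j$ be the polytopes of the target. For $g\in G_j$ and a set $X$ closed in the target, Lemma 2.1(i) gives $(g-z_j^+)(X)\le(k_j+1)\eta$. Applying (2.3) to $\bar y$, we obtain

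$$(g-z_j^+)\cdot y\le3(k_j+1)\eta+4k_j\eta\le9k_j\eta-\eta\qquad(y\in Y_j^+).\tag{10.1}$$

Let $y^+$ attain $\Psi^+$, with ellipsoids $y_j^++F_j\mathbb B$. Put $h_j^+=z_j^+\cdot y_j^++9k_j\eta$. By (10.1), we have $r_j\ge\eta$ at this point, and $H_j$ contains the ellipsoid

$$\big\{(y_j^++F_ju,\ h_j^++z_j^+\cdot F_ju+\eta u_0):\|u\|^2+u_0^2\le1\big\}.$$

Its determinant is $\eta|\det F_j|$. Together with Corollary 9.2, this shows that the formula for $\Phi$ has value at least $\Psi^+-3a\log(1/\eta)$ at $J^+=(\hat p,y^+,h^+)$.

Since $y^+$ is consistent, $\Gamma(y^+)=0$ and $\sum h_j^+=v(z^+)+9M\eta$. By Lemma 4.2, the left side of (7.4) at $J^+$ is at most $4N\eta$.

Form a second triple $J^-$ from a point $p$ attaining $U^+$, a point $y$ attaining (7.1), and the heights $h_j=\max_{g\in G_j}g\cdot y_j$. At $J^-$ the left side of (7.4) equals $U^--U^+<-N^{-21}$.

The triple $(1-\mu)J^++\mu J^-$ satisfies (7.2) and (7.3). It satisfies (7.4) by convexity, since $4N\eta-N^{-25}\le-N^{-26}$. By (2.4), and the corresponding estimate for $\log r_j$, its value of $\Phi$ is below that of $J^+$ by at most $2\mu\sum q_j(k_j^2+3a_j)\le1$. □

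**Corollary 10.4.** *Every stage terminates. If a stage has an active class, then for every target and every outcome of the random choices, its total credit is at most*

$$600(\Psi-\Psi^+)+O(a\log N).$$

*Proof:* A target exists: take $z^+=z^*$, and put $u\to_jw$ whenever $y_j^*(u)\le y_j^*(w)$. Lemmas 10.1 through 10.3 therefore show that $\Phi^*$ is finite in Step 3 and that the stage terminates. For any target, they bound the total credit of all rounds but the last. The last round has credit at most $a$. □

## 11. Bounding the Number of Evaluations

We now use later states of the computation as targets for earlier stages.

**Lemma 11.1.** *The sum of $a$ over all stages is at most $14W$, and there are $O(W)$ stages.*

*Proof:* Let $\Delta_i$ be the scale at stage $i$, so that $\Delta_{i+1}\le N^{-5}\Delta_i$. Suppose $u\in V_j$ belongs to an active class at stage $i$. Its spread then exceeds $\eta\Delta_i$. By (4.2), its spread at stage $i+7$ or later is at most $3N^{-35}\Delta_i<\eta\Delta_i$.

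The spread is determined by the pair $(R(u),Q(u))$. So $u$ is active in at most seven stages for each value of this pair. Since $R(u)$ only grows and $Q(u)$ only shrinks, the pair takes at most $2k_j$ values. This proves the first assertion.

Consider a stage with no active class, other than the last stage. Either it enlarges a preorder, or the largest spread stays the same. In the second case, that spread is $N^{-17}$ times the new scale, so the next stage has an active class. Each case occurs $O(W)$ times. □

**Lemma 11.2.** *For every outcome of the random choices, the total credit is $O(W\log N)$. This remains true if Step 4 is omitted.*

*Proof:* For stage $i$, take the state at the beginning of stage $i+7$, or the final state if that comes first. Its scale is at most $\eta\Delta_i$. By Lemma 6.1, its circulation differs from the current one by at most $\Delta_i$ in each coordinate. By (4.2) and Lemma 4.1, or by (3.1) for the final state, it is a target.

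Apply Corollary 10.4 and sum over the stages. Volumes never increase, so by (7.5) their differences sum to at most $7W\log(6/\eta)$. Lemma 11.1 bounds the remaining terms. No part of this argument requires Step 4 to be performed. □

We count arithmetic operations, comparisons, and draws from explicitly given rational distributions as elementary steps.

**Theorem 11.3.** *If a feasible circulation exists, the algorithm finds an optimal one, together with preorders whose closed sets are its tight sets. The expected total price of its evaluations is $O(W\log N)$. The number of steps is always polynomial in $M$ and $\log C$. For rational data, all numbers have polynomial length.*

*Proof:* The algorithm stops in a state of scale zero. The number of rounds is bounded, so Lemma 9.3 can be summed over them. By Lemma 11.2, their expected price is $O(W\log N)$. Steps 0 and 1 have total price $O(W)$, by Lemma 11.1. Step 6 has total price $O(W\log N)$, since each preorder has at most $k_j^2$ pairs.

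It remains to examine the arithmetic. Rounding an entry of a chain vector takes $O(\log N)$ comparisons. The linear program in Lemma 5.1 has a matrix with entries $0,\pm1$. Tardos's algorithm [18] finds a basic optimal solution in a number of steps polynomial in the size of that matrix alone. Once $\Delta$ is taken as the unit, all other linear programs have polynomially many rational coefficients of $O(\log N)$ bits each.

In Step 3, linear programming duality describes the admissible triples as the projection of a rational polyhedron of polynomial size. Introduce the positive semidefinite matrices $F$ in the definition of $\omega$ as variables. Containment of an ellipsoid in a halfspace is a convex constraint on its center and its matrix.

By Lemma 10.3, $\Phi^*\ge-O(W\log N)$, while all semiaxes and all $r_j$ are at most $N^{O(1)}$. We may therefore require the semiaxes and the $r_j$ which occur in $\Phi$ to be at least $N^{-O(W)}$, with room to spare at the optimum. The objective is then concave, with a Lipschitz constant of polynomial length. Within its affine hull, the feasible region has inner and outer radii of polynomial length. The ellipsoid method [9] finds a rational solution within $1/600$ of the optimum in polynomial time.

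Finally, each stage expresses the new $x$ and $\Delta$ as linear combinations of the old ones and of function values. The coefficients are rationals of length polynomial in $M$ and $\log C$. Lengths therefore remain polynomial over the $O(W)$ stages. □

## 12. Complexity of the Maximal Flow Computation

We assume that $m\ge2$. The representation in Section 3 has $M=O(m)$ and $\sum k_j^2=O(D)$.

**Theorem 12.1.** *Suppose each capacity function is real-valued and is given by an evaluation subroutine. There is a randomized strongly polynomial algorithm which always finds a maximal flow and a minimum arc-partitioned cut, and which makes $O(D\log m)$ evaluations in expectation.*

*Given integer arc costs of absolute value at most $C$, where $C\ge1$, a maximal flow of least cost can be found with $O(D\log(mC))$ evaluations in expectation. The number of other steps is polynomial in $m$ and $\log C$.*

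*Proof:* Let all prices be $1$. Give profit $1$ to each unit on the return link, and no other profits. Theorem 11.3 yields a maximal flow.

Let $S$ be the set reachable from $s$ in the final preorders, without using the return link. Then $t\notin S$, for otherwise a small amount could be sent around a cycle through the return link, increasing the value. In every other term, $S\cap V_j$ is closed and hence tight. In particular, $S$ contains both or neither of $e'$ and $e''$. The value of the flow is therefore

$$\sum_{i\in S}\alpha_i(\{e\in A_i:e'\notin S\})+\sum_{i\notin S}\beta_i(\{e\in B_i:e''\in S\}).$$

Partition the nodes according to $S$. Charge each forward arc $e$ to its tail if $e'\notin S$, and to its head otherwise. By monotonicity, the capacity of this arc-partitioned cut, in the sense of [12], is at most the displayed sum. Hence the cut is minimum.

For the second assertion, fix both bounds of the return link at the maximal value. Give the arc links profits equal to their negated costs, and apply Theorem 11.3 again. □

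**Theorem 12.2.** (Integral Flows) *If the capacity functions are integer-valued, the flows in Theorem 12.1 can be required to be integral, with the same bounds on expected evaluations. In this case rounding to an integer counts as a step, and the bounds on other steps hold in expectation.*

*Proof:* When all $\varphi_j$ are integer-valued, (3.1), (2.1) and (2.2) give an integral optimum for every integer profit vector. So the polytope of feasible circulations has integral vertices. In particular, the maximal flow value is an integer.

Let $f$ be a maximal flow of least cost, taking zero costs if none are specified. Fix the return link at its value, and give the link of arc $e$ the bounds $\lfloor f(e)\rfloor$ and $\lceil f(e)\rceil$. Each vertex of the resulting flow polytope is $\lfloor f\rfloor$ plus a $0$–$1$ vector.

Multiply the costs by $4m^2$, and add to each an independent uniform integer from $\{1,\dots,2m\}$. Every optimal vertex for the new costs is optimal for the old costs. The isolation lemma [14] states that, under such random weights, any fixed nonempty family of subsets of an $m$-set has a unique lightest member with probability at least $1/2$. With that probability the optimum is a single vertex, and the algorithm returns it. Repeat until the answer is integral. At most two runs are needed in expectation. □

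**Theorem 12.3.** *Suppose each capacity function is given only by a subroutine which solves the δ problem, for feasible vectors, in time $d$. A maximal flow can be found by a deterministic strongly polynomial algorithm with*

$$O\Big(\sum_i\big(|A_i|^3+|B_i|^3\big)\log m\Big)$$

*calls. If no degree exceeds $k$, the running time is $O(mk^2d\log m)+m^{O(1)}$.*

*Proof:* Start from the zero vector, and raise the coordinates as far as possible in any specified order. This is the greedy algorithm [3], and it determines the rank of every initial segment. Thus one value of $\varphi_j$, or all its values along one chain, can be found with at most $k_j$ calls.

Put $q_j=k_j$ and omit Step 4. Each round makes at most $k_j$ calls and has credit at least $k_j$. By Lemma 11.2, the rounds make $O(W\log N)$ calls, where $W=\sum k_j^3$. The evaluations outside the rounds have total price $O(W\log N)$, as before. □

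## 13. Concluding Remarks

Several ingredients come from earlier work. The use of implications $u\to w$, and of the smallest closed sets, goes back to Iwata, Fleischer and Fujishige [11]. Implications were extracted from cutting plane certificates in [13] and [1]. The bisection along a single chain in Lemma 6.1 is used by Ene and Nguyen [4], who also charge all their cutting planes to one potential. Lemma 4.1 is related to a proximity lemma in [5], and Lemma 11.1 follows the style of Orlin's scaling analysis [15].

Selecting a summand by comparing inner and outer approximations is the idea of Dong et al. [2], and weighted oracle costs appear in [8]. Random level sets are used to estimate the Lovász extension by Hazan and Kale [10].

What is added here is the unequal accounting for the two kinds of cut. Lemma 9.3 makes outer cuts cheap enough to be discarded after each stage. Lemmas 10.2 and 10.3 charge inner cuts to a volume which is independent of the scale. The restriction of each improvement to $Z$ then allows an exact flow to be recovered along with the cut.

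The algorithm does not use augmenting paths, and we claim no improvement in the work done outside the oracles. If one node meets a constant fraction of the arcs, then $D$ has order $m^2$, and our count for a flow equals that of [4] for a cut. We do not know whether $O(D\log m)$ evaluations suffice for a deterministic strongly polynomial algorithm, or whether the cubes in Theorem 12.3 can be replaced by squares.
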